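# The Cost of Eliminating Local Minima in Ising Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising circuit can be freed of spurious local minima by adding auxiliary spins. We ask how many are needed. Fix the couplings among the $m$ unpinned spins, and take the worst case over all circuits with these couplings, allowing any number of inputs and weights of any size. We prove two results: (1) For unfrustrated couplings, the total number of unpinned spins needed is exactly the number of connected induced subgraphs of the coupling graph that contain an output. For a fully connected ferromagnet with $m$ outputs this is $2^m-1$. (2) For arbitrary couplings, $m2^{m-1}$ spins suffice. The lower bound is unconditional and uses a number of inputs polynomial in $m$ and in the bound. It also applies to single-spin annealing with any input-independent schedule of prescribed length.

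## 1 Introduction

An Ising circuit is useful only if the hardware can find its ground state, and a cold system that flips one spin at a time stops at the first local minimum it meets. Moore, Richey and Martin [5] showed that this obstacle can be designed away: a strengthening of their linear program guarantees that the correct answer is the only local minimum. They note that the stronger constraints may call for more auxiliary spins, but do not estimate how many. This paper asks for that number, with *any* method of elimination allowed.

One might expect the cost to be small for ferromagnets, whose ground states are minimum cuts. The residual Hamiltonian diagrams of [5] suggest otherwise. A spin senses the input through a single affine function, whereas the walls of these diagrams face in many directions. For two coupled spins there are three directions, and the spurious minima found in [5] surround the diagonal wall, which is the one that neither spin can sense. We show that every direction costs a spin.

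Suppose a circuit is encoded using $m$ unpinned spins with couplings $J$. We measure the total number of unpinned spins needed to encode it without spurious local minima, in the worst case over the number of inputs, the input weights and the biases. The new Hamiltonian may have arbitrary real coefficients. Our main results are:

1. **Unfrustrated couplings.** The cost is exactly the number $w$ of connected vertex sets of the coupling graph that contain an output. With $w$ spins we can satisfy the linear constraints of [5], and zero temperature Glauber dynamics then finds the answer in at most $w^2$ expected updates. With $w-1$ spins, some circuit has a local minimum with the wrong output however the Hamiltonian is chosen. Moreover, for every $T$ there is a circuit on which, with $w-1$ spins, no input-independent annealing schedule of $T$ single-spin updates succeeds with probability $2/3$ on all inputs.

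2. **Arbitrary couplings.** The lower bound persists, with $w$ the number of wall directions across which an output changes, and $m2^{m-1}$ spins always suffice. Hence the worst feasible circuit with $m$ outputs needs between $2^m-m-1$ and $m2^{m-1}-m$ auxiliary spins. When all $m$ spins are outputs, $O(m^3w^2\log m)$ spins also suffice.

We do not determine the exact cost for frustrated couplings. The circuits attaining $2^m-1$ have $O(m^44^m)$ inputs, and for ferromagnets an exponential number of inputs is unavoidable (Remark 6.3).

The closest earlier result is that of Bruck and Goodman [1]: if the stable states of polynomial-size networks solve an NP-hard problem, then NP = coNP. That obstruction is conditional and says nothing about ferromagnets. The idea of counting walls appears in Pan and Srikumar [6], who show that on real inputs a feedforward threshold network can need $2^l-1$ hidden units to match $l$ rectifiers. Our inputs are Boolean and our systems have feedback. A competing Hamiltonian may therefore weight the input bits in ways unrelated to the diagram, and most of our work goes into showing that this does not help. The upper bounds use the known embedding of threshold circuits in symmetric networks [3, 7].

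### 1.1 Outline

Section 2 defines the cost and recalls the embedding of threshold circuits. Section 3 describes the walls. The upper bounds are proved in section 4 and the lower bound in section 5. Section 6 combines them and discusses their scope.

## 2 Ising Circuits

Let $\Sigma=\{-1,1\}$ and $[m]=\{1,\dots,m\}$. A coupling matrix $J$ is strictly upper-triangular. In sums over indices we write $J_{ij}=J_{ji}$ for the coupling between spins $i$ and $j$. The *coupling graph* joins $i$ and $j$ when $J_{ij}\neq0$.

**Definition 2.1 (Encoding).** The *residual Hamiltonian* of $J$ is $E_J(a,y)=a\cdot y+y^\top Jy$, for $a\in\mathbb R^m$ and $y\in\Sigma^m$. An *Ising Hamiltonian of size $m$* is a function
$$H(x,y)=E_J(A(x),y),\qquad x\in\Sigma^n,$$
with $A$ affine. A nonempty set $O\subseteq[m]$ of spins are the *outputs*, and the rest are *auxiliary*. We say $H$ *encodes* the circuit $f:\Sigma^n\to\Sigma^O$ if each $H(x,\cdot)$ has a unique minimizer, whose restriction to $O$ is $f(x)$. A circuit is *feasible* if it can be encoded without auxiliary spins.

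The *local field* at spin $i$ is
$$h_i(x,y)=A_i(x)+\sum_{j\ne i}J_{ij}y_j.$$
Flipping spin $i$ changes the energy by $-2y_ih_i$, so $y$ is a *local minimum* when $y_ih_i\le0$ for all $i$. A *Glauber update* of spin $i$ at inverse temperature $\beta$ sets it to $1$ with probability $1/(1+e^{2\beta h_i})$, and to $-1$ otherwise. We allow $\beta=\infty$ as a limit. *Glauber dynamics* updates a uniformly random spin at each step.

**Definition 2.2 (Cost).** A Hamiltonian is *trap-free* if it has exactly one local minimum for each input. Let $\kappa(f)$ be the least size of a trap-free Hamiltonian encoding $f$. The *cost* $\kappa(J,O)$ is the supremum of $\kappa(f)$ over all $n$ and all circuits $f$ encoded by a Hamiltonian with couplings $J$ and outputs $O$.

The sufficient condition for trap-freeness in [5, Section 5.1] is that, for each input $x$ with ground state $z$,
$$H(x,z)-H(x,y)<(z-y)^\top J(z-y)\qquad\text{for all }y\neq z.\tag{1}$$
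Expanding the quadratic $H(x,\cdot)$ about $y$ shows that (1) is equivalent to
$$\sum_{i:\,y_i\ne z_i}y_ih_i(x,y)>0\qquad\text{for all }y\ne z.\tag{2}$$

### 2.1 Threshold Circuits

A *threshold circuit* is a sequence of gates
$$g_i(x)=\operatorname{sgn}\ell_i\big(x,g_1(x),\dots,g_{i-1}(x)\big)$$
with each $\ell_i$ affine. Since $\Sigma^n$ is finite, a small shift of the constant term lets a gate test either a strict or a weak inequality, with $\ell_i$ never vanishing. The following construction is standard [3, 7], and convergence arguments of this kind appear in [4]. We include the proof in order to check (1).

**Lemma 2.3.** If the outputs of $f$ are distinct gates of a threshold circuit with $k$ gates, then $f$ is encoded by a trap-free Hamiltonian of size $k$ that satisfies (1). From any initial state, zero temperature Glauber dynamics reaches its ground state in at most $k^2$ expected updates.

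*Proof.* For small $\epsilon>0$, put
$$H'(x,s)=-\sum_{i=1}^k\epsilon^is_i\,\ell_i(x,s_1,\dots,s_{i-1}).$$
Its local fields are $h_i=-\epsilon^i\ell_i(x,s_1,\dots,s_{i-1})+O(\epsilon^{i+1})$. So whenever the first $i-1$ spins agree with $g(x)$, the field $h_i$ has sign $-g_i(x)$.

If $s\ne g(x)$ and $i$ is the first wrong spin, then $s_ih_i$ is positive and of order $\epsilon^i$, while all later fields are $O(\epsilon^{i+1})$. Thus $s$ is not a local minimum, $g(x)$ is the unique ground state, and (2) holds. Under the dynamics a correct initial segment never changes, and the first wrong spin is corrected after $k$ expected updates. ∎

## 3 Walls of the Minimizing Partition

The *minimizing partition* of [5] divides $a$-space into cells according to the ground state of $E_J(a,\cdot)$. Its walls are governed by the following sets.

**Definition 3.1 (Cluster).** For nonempty $S\subseteq[m]$ and $d\in\Sigma^S$, let
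$$Q_S(d)=\sum_{i<j,\ i,j\in S}J_{ij}d_id_j.$$
We call $S$ a *cluster* if $Q_S$ has exactly two minimizers. They are then $\pm d_S$ for some $d_S$, which we extend by zeros to a vector in $\mathbb R^m$. Let $w(J,O)$ be the number of clusters that meet $O$.

Every singleton is a cluster. We say $J$ is *unfrustrated* if some $\sigma\in\Sigma^m$ has $J_{ij}\sigma_i\sigma_j\le0$ for all $i\neq j$. This covers all ferromagnets, all bipartite antiferromagnets, and arbitrary couplings on a forest.

**Proposition 3.2.** If $J$ is unfrustrated, its clusters are exactly the nonempty connected vertex sets of the coupling graph.

*Proof.* If $S$ is disconnected, reversing one component of a minimizer gives a third minimizer. If $S$ is connected, then $Q_S(d)\ge-\sum_{i<j,\ i,j\in S}|J_{ij}|$, with equality exactly when $d_id_j=\sigma_i\sigma_j$ on every edge in $S$. This means $d=\pm\sigma|_S$. ∎

The next two lemmas show that the vectors $d_S$ are the normal directions of the walls. They are analogues for the cube of Voronoi's description of the walls of a lattice cell, which has at most one pair of walls for each nonzero parity class [2].

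**Lemma 3.3 (Every cluster gives a wall).** For each cluster $S$ there are $a^S\in\mathbb R^m$ and $\rho>0$ with the following property. If $\|u\|_\infty<\rho$ and $d_S\cdot u\neq0$, then the unique ground state of $E_J(a^S+u,\cdot)$ agrees with $-\operatorname{sgn}(d_S\cdot u)\,d_S$ on $S$.

*Proof.* For $j\notin S$, take $a^S_j<-\sum_{i\ne j}|J_{ij}|$, which forces $y_j=1$ in every ground state. For $i\in S$, take $a^S_i=-\sum_{j\notin S}J_{ij}$. On the states with $y_j=1$ off $S$, the energy at $a^S$ is a constant plus $Q_S(y|_S)$. So there are exactly two ground states, equal to $\pm d_S$ on $S$. For small $u$ these remain the two lowest states, and their energies differ by $2d_S\cdot u$. ∎

Given $a$ and $y$, the *gain* of a set $S$ is the drop in energy when all of its spins are flipped:
$$\gamma(S)=2\sum_{i\in S}y_i\Big(a_i+\sum_{j\notin S}J_{ij}y_j\Big).\tag{3}$$
A cluster $U$ is *aligned* with $y$ if $y$ agrees with $d_U$ or with $-d_U$ on $U$.

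**Lemma 3.4 (Splitting).** Every nonempty set $S$ can be partitioned into clusters $U_1,\dots,U_l$ aligned with $y$ such that $\gamma(S)\le\sum_r\gamma(U_r)$.

*Proof.* If $S$ is not itself an aligned cluster, then some $d\ne\pm y|_S$ has $Q_S(d)\le Q_S(y|_S)$. Let $U\subset S$ be the set where $d$ and $y$ differ, and let $V=S\setminus U$. Both are nonempty. Put $Z=\sum_{i\in U,\,j\in V}J_{ij}y_iy_j$. Then $Q_S(d)-Q_S(y|_S)=-2Z$, so $Z\ge0$. By (3),
$$\gamma(U)+\gamma(V)=\gamma(S)+4Z\ge\gamma(S).$$
Now apply induction to $U$ and $V$. ∎

## 4 Elimination of Local Minima

For a ferromagnet, we attach one gate to each connected set. The gate decides which way the set would point if it were aligned, and it consults only the gates of sets with one more vertex. Its answer need not be meaningful when the set is not aligned, because an error can then only push in the right direction.

**Theorem 4.1.** Let $J$ be unfrustrated. Every circuit encoded with couplings $J$ and outputs $O$ is encoded by a trap-free Hamiltonian of size $w(J,O)$ that satisfies (1).

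*Proof.* After replacing $y_i$ by $\sigma_iy_i$, we may assume that all $J_{ij}\le0$. Write $a=A(x)$. For a connected set $S$, let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$. For $j\in\partial S$, put $W_{S,j}=-\sum_{i\in S}J_{ij}>0$.

For each connected $S$ meeting $O$, in order of decreasing size, define
$$g_S=\operatorname{sgn}\Big(-\sum_{i\in S}a_i+\sum_{j\in\partial S}W_{S,j}\,g_{S\cup\{j\}}\Big).\tag{4}$$
Each $S\cup\{j\}$ is connected and meets $O$, so this is a threshold circuit. It has $w(J,O)$ gates by Proposition 3.2.

Let $y$ be the ground state. We claim that *if $y$ has a constant value $\tau$ on $S$, then $g_S=\tau$*. We use downward induction on $\#S$. Flipping $S$ raises the energy, so (3) gives
$$\tau\Big(-\sum_{i\in S}a_i+\sum_{j\in\partial S}W_{S,j}\,y_j\Big)>0.\tag{5}$$
Take $j\in\partial S$. If $y_j=\tau$, then $g_{S\cup\{j\}}=\tau$ by induction. If $y_j=-\tau$, then $\tau y_j=-1$. In both cases $\tau g_{S\cup\{j\}}\ge\tau y_j$. Hence (5) remains true when each $y_j$ is replaced by $g_{S\cup\{j\}}$, and this proves the claim.

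Every state is constant on a singleton, so $g_{\{i\}}=y_i$ for all $i\in O$. Apply Lemma 2.3. ∎

For example, take two outputs with $J_{12}=1$, as in the diagrams of [5]. One auxiliary spin $g$ removes all spurious minima:
$$g=\operatorname{sgn}(a_2-a_1),\qquad y_1=\operatorname{sgn}(g-a_1),\qquad y_2=-\operatorname{sgn}(g+a_2).$$

### 4.1 Frustrated Couplings

The proof above uses the positivity of $W_{S,j}$. Without it we test some walls more than once. We will need a lemma of Goemans, published in [9]: *if $c\in\mathbb R^D$ with $D\ge2$, and $v_1,\dots,v_l\in\{0,\pm1\}^D$ satisfy $0<c\cdot v_{t+1}\le\frac12c\cdot v_t$ for all $t<l$, then $l=O(D\log D)$.*

**Theorem 4.2.** Let $J$ be arbitrary and $m\ge2$, and put $w=w(J,[m])$. Every circuit encoded with couplings $J$ is encoded by trap-free Hamiltonians satisfying (1) of size (a) at most $m2^{m-1}$, and (b) $O(m^3w^2\log m)$.

*Proof.* By Lemma 2.3 it is enough to compute the ground state by threshold circuits of these sizes. For a cluster $S$ and $d=\pm d_S$, define the affine function
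$$\mu_d(a,y)=2\sum_{i\in S}d_i\Big(a_i+\sum_{j\notin S}J_{ij}y_j\Big)-C\sum_{i\in S}(1-d_iy_i).$$
Here $C$ exceeds the absolute value of the first term for all $d$, all $y\in\Sigma^m$ and all $a\in A(\Sigma^n)$. Then $\mu_d=\gamma(S)$ if $y$ agrees with $d$ on $S$, and $\mu_d<0$ otherwise.

(a) Suppose spins $r+1,\dots,m$ are given as constants or earlier gates. We show that a minimizer over the first $r$ spins can be computed with $t_r\le r2^{r-1}$ further gates, where $t_0=0$.

First set $y_r=1$ and minimize recursively over the first $r-1$ spins, obtaining a state $y$. If the minimum over the first $r$ spins is lower than the energy of $y$, then by Lemma 3.4 some aligned cluster in $[r]$ has positive gain. This cluster contains $r$, by the choice of $y$. Conversely, if such a cluster exists, then every minimizer has $y_r=-1$. If none exists, then $y$ is already a minimizer.

For each cluster $S\subseteq[r]$ with $r\in S$ and $S\ne\{r\}$, take the sign $d=\pm d_S$ with $d_r=1$, and let a gate test $\mu_d>0$. Let $F$ count the tests that succeed. One more gate, equal to $-1$ exactly when $\mu_{e_r}+CF>0$, gives an optimal value for spin $r$. With this value in place, minimize over the first $r-1$ spins again. Thus $t_r\le2t_{r-1}+2^{r-1}$, as required.

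(b) Start from any fixed state and proceed in rounds. In each round, compare all pairs among the $2w$ numbers $\mu_d$ and the number $0$, breaking ties in a fixed order. Use $2w$ gates to indicate which $\mu_d$, if any, is the winner, and $m$ gates to store the new state. The new state is $y-2d$ if $\mu_d$ wins and $y$ otherwise, so it is affine in $y$ and the indicators. Since $w\ge m$, a round uses $O(w^2)$ gates.

Let $\Delta$ be the current energy minus the ground state energy. If $\Delta>0$, then by Lemma 3.4 some aligned cluster has gain at least $\Delta/m$. So $\Delta$ at least halves every $m$ rounds. Also $\Delta=2c\cdot v$, where $c$ lists the $D=\binom{m+1}2$ coefficients of $a$ and $J$, and $v\in\{0,\pm1\}^D$. By Goemans' lemma, $\Delta=0$ after $O(m^3\log m)$ rounds. ∎

## 5 Every Cluster Costs a Spin

If the input ranged over all of $a$-space, we could argue that each wall must be parallel to a level set of some local field. With Boolean inputs the local fields need not be functions of $a$ at all. We replace parallelism by a numerical measure of how much a field varies along a wall. Each field is assigned to the wall along which it varies least, and we show that a wall to which no field is assigned can be crossed unnoticed.

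### 5.1 A Test Circuit

Fix $J$ and $O$, and integers $1\le k<w(J,O)$ and $L\ge2$. Choose a family $\mathcal F$ of $k+1$ clusters that meet $O$, and a radius $\rho$ for which Lemma 3.3 holds for all of them. Put
$$R=2m^2+1,\qquad K=\big\lceil2R\ln(k2^{k+2}L)\big\rceil,\qquad N=3kK+M,$$
where $M$ is the least positive integer with $2^M>(4M+1)^{2kK}$.

In this section input bits take values in $\{0,1\}$, which is an affine change of convention. There is one bit $\chi_S$ for each $S\in\mathcal F$. There are also $N$ *rows*, with row $t$ consisting of two vectors $p_t,q_t\in\{0,1\}^m$. With $\epsilon=2^{-N-1}\rho$, define
$$A(x)=b+\sum_{S\in\mathcal F}\chi_S\,a^S+\epsilon\sum_{t=1}^N2^t(p_t-q_t).\tag{6}$$
Choose $b$ with $\|b\|_1<\epsilon$ outside a finite union of hyperplanes, so that $d_S\cdot b\ne0$ for all $S\in\mathcal F$ and no two states have equal energy on any input. Note that the first and last terms of (6) have a sum of sup norm less than $\rho$.

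**Definition 5.1.** The *test circuit* $f_{k,L}$ is the circuit encoded by $E_J(A(x),y)$ with outputs $O$.

Since $M=O(kK\log(kK))$, its number of inputs is
$$n=k+1+2mN=O(\Lambda\log\Lambda),\qquad\Lambda=m^3k(k+\log L).\tag{7}$$

### 5.2 Indistinguishable Inputs

The proof of the next lemma uses an approximate form of the maximal dissociated sets of additive combinatorics [10].

**Lemma 5.2.** Let $B_1,\dots,B_k$ be any real affine functions of the input, and let $\Theta_1,\dots,\Theta_k\subset\mathbb R$ have at most $2^k$ elements each. Then there are inputs $x,x'$ with $f_{k,L}(x)\ne f_{k,L}(x')$ such that
$$L\,|B_i(x')-B_i(x)|\le|B_i(x)-\theta|\qquad\text{for all }i\text{ and all }\theta\in\Theta_i.\tag{8}$$

*Proof.* Let $B_i^t(v)$ be the change in $B_i$ when $v\in\mathbb R^m$ is added to $p_t$. It is linear in $v$. For $U\in\mathcal F$, let $V_U$ be the set of $v\in\{0,\pm1\}^m$ with at most two nonzero entries and $d_U\cdot v=0$. Then $0\in V_U$ and $\#V_U\le R$.

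A *$U$-list* is a sequence of pairs $(t_1,u_1),\dots,(t_l,u_l)$ with distinct rows $t_r$ and with $u_r\in V_U$. Its *$i$-spread* is
$$\min\Big\{\Big|\sum_rc_rB_i^{t_r}(u_r)\Big|\ :\ c\in\{0,\pm1\}^l,\ c\ne0\Big\}.$$
The empty list has infinite spread, and passing to a sublist cannot decrease the spread. Let $\delta_i(U)$ be the largest $i$-spread of a $U$-list of length $K$.

*Step 1: Choosing a wall.* For each $i$, let $S_i\in\mathcal F$ minimize $\delta_i(\cdot)$. Since $\#\mathcal F=k+1$, some $S\in\mathcal F$ differs from every $S_i$. Put $\delta_i=\delta_i(S)$, so that $\delta_i\ge\delta_i(S_i)$. For each $i$ fix a *witness*, meaning an $S$-list of length $K$ with $i$-spread $\delta_i$. Also fix $j\in S$.

We claim that for each $i$,
$$e_j=v+v'\qquad\text{for some }v\in V_S,\ v'\in V_{S_i}.\tag{9}$$
If $j\notin S_i$, take $v=0$ and $v'=e_j$. Otherwise, choose an index $l$ lying in exactly one of $S$ and $S_i$, and call that cluster $U$. Then $e_j-(d_U)_j(d_U)_l\,e_l$ is orthogonal to $d_U$, while $e_l$ is orthogonal to the vector of the other cluster. This proves (9).

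*Step 2: A crossing that changes each $B_i$ by at most $\delta_i$.* For each $i$ and each $U\in\{S,S_i\}$, fix an inclusion-maximal $U$-list with $i$-spread greater than $\delta_i$. It has fewer than $K$ members, because $\delta_i\ge\delta_i(U)$.

Suppose row $t$ is not used by this list and $v\in V_U$. Appending $(t,v)$ lowers the spread to at most $\delta_i$, and any combination showing this must involve the new member. So $B_i^t(v)$ is within $\delta_i$ of a $\{0,\pm1\}$-combination of the values $B_i^{t_r}(u_r)$ on the list.

The $2k$ maximal lists and the $k$ witnesses use at most $3kK$ rows. Let $I$ be a set of $M$ rows used by none of them. For each $i$, let $\omega_i$ be the vector of values on its two maximal lists, which has at most $2K-2$ entries. By (9), for $t\in I$ we can write
$$B_i^t(e_j)=c_{it}\cdot\omega_i+\eta_{it},$$
where $c_{it}$ has entries in $\{0,\pm1\}$ and $|\eta_{it}|\le2\delta_i$.

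For $P\subseteq I$ and each $i$, record the vector $\sum_{t\in P}c_{it}$. If $\delta_i>0$, record also the integer $\lfloor\sum_{t\in P}\eta_{it}/\delta_i\rfloor$. If $\delta_i=0$, the errors $\eta_{it}$ vanish. There are at most $(4M+1)^{2kK}<2^M$ possible records, so two distinct sets $P,P'\subseteq I$ have the same record. For these sets,
$$\Big|\sum_{t\in P'}B_i^t(e_j)-\sum_{t\in P}B_i^t(e_j)\Big|\le\delta_i\qquad\text{for all }i.\tag{10}$$
The integer $\Delta=\sum_{t\in P'}2^t-\sum_{t\in P}2^t$ is nonzero. Exchanging $P$ and $P'$ if necessary, we may assume that $(d_S)_j\Delta$ and $d_S\cdot b$ have opposite signs.

*Step 3: A random position on the wall.* Define an input $x$ as follows.

- Set $\chi_S=1$, and $\chi_U=0$ for $U\ne S$.
- For $t\in I$, set $p_t=q_t=e_j$ if $t\in P$, and $p_t=q_t=0$ otherwise.
- For $t\notin I$, choose $v_t\in V_S$ and $\xi_t\in\{0,1\}$ uniformly, all independently. Let $q_t$ be the indicator vector of the negative entries of $v_t$, and set $p_t=q_t+\xi_tv_t\in\{0,1\}^m$.

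Obtain $x'$ from $x$ by changing only the vectors $p_t$ with $t\in I$, to $e_j$ if $t\in P'$ and to $0$ otherwise. By (6),
$$d_S\cdot(A(x)-a^S)=d_S\cdot b,\qquad d_S\cdot(A(x')-a^S)=d_S\cdot b+\epsilon(d_S)_j\Delta.$$
These numbers have opposite signs, since $0<|d_S\cdot b|<\epsilon$. By Lemma 3.3 the two ground states differ at every spin of $S$. As $S$ meets $O$, we get $f_{k,L}(x)\ne f_{k,L}(x')$. By (10), $|B_i(x')-B_i(x)|\le\delta_i$ for all $i$. Both conclusions hold for every outcome of the random choices.

*Step 4: Avoiding the thresholds.* It remains to find an outcome with $|B_i(x)-\theta|\ge L\delta_i$ for all $i$ and $\theta\in\Theta_i$. This is automatic when $\delta_i=0$, so fix $i$ with $\delta_i>0$.

Say that a member $(t_r,u_r)$ of the witness for $i$ *matches* if $v_{t_r}=u_r$. The $K$ members match independently, each with probability at least $1/R$. Let $X$ be the number that match. Condition on all the $v_t$, and on all the $\xi_t$ outside the matching rows. Then $B_i(x)$ is uniform on $2^X$ values, any two of which are at least $\delta_i$ apart. An open interval of length $2L\delta_i$ contains at most $2L$ of them. Therefore
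$$\mathbb P\big[\,|B_i(x)-\theta|<L\delta_i\,\big]\le2L\,\mathbb E\big[2^{-X}\big]\le2L\Big(1-\frac1{2R}\Big)^K\le\frac1{k2^{k+1}}.$$
There are at most $k2^k$ pairs $(i,\theta)$, so with probability at least $1/2$ none of these events occurs. ∎

### 5.3 Local Minima and Annealing

An *annealing run of length $T$* chooses an initial state, performs $T$ Glauber updates, and announces an answer. The initial state, the spins to update, the temperatures and the answer may be chosen by any randomized rule. The rule may look at the history of the spins, but not at the input or the energies.

**Theorem 5.3.** Let $1\le k<w(J,O)$ and $L\ge2$. Let $H'$ be any Ising Hamiltonian of size at most $k$ on the inputs of $f_{k,L}$.

1. However the outputs of $H'$ are designated, on some input it has a local minimum with the wrong output.
2. For every annealing run of length $T$ on $H'$, there is an input on which the answer is correct with probability at most $\frac12+\frac T{2L}$.

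*Proof.* The local fields of $H'$ have the form $h_i(x,s)=B_i(x)-\theta_i(s)$, where $B_i$ is affine and $\theta_i$ takes at most $2^k$ values. Apply Lemma 5.2, padding with zero functions if the size is less than $k$. By (8), for every $i$ and $s$,
$$h_i(x',s)=\lambda\,h_i(x,s)\qquad\text{for some }\lambda\text{ with }|\lambda-1|\le1/L.\tag{11}$$
In particular, all local fields have the same signs at $x$ and $x'$. A ground state at $x$ is therefore a local minimum at both inputs, and its output is wrong for at least one of them. This proves part 1.

For part 2, let $\varphi(u)=1/(1+e^u)$. Since $|\varphi'(u)|\le e^{-|u|}$, for $\lambda\ge1/2$ we have
$$\Big|\frac{\partial}{\partial\lambda}\varphi(\lambda u)\Big|\le|u|e^{-\lambda|u|}\le\frac1{e\lambda}<1.$$
By (11), the probabilities in any Glauber update differ by at most $1/L$ between the two inputs, at every finite $\beta$. At $\beta=\infty$ they are equal. The two runs can thus be coupled to agree with probability at least $1-T/L$. The correct answers differ, so the two success probabilities sum to at most $1+T/L$. ∎

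## 6 The Cost of Elimination

**Theorem 6.1.** For all couplings $J$ on $m$ spins and all nonempty $O\subseteq[m]$,
$$w(J,O)\le\kappa(J,O)\le m2^{m-1}.$$
If $J$ is unfrustrated, then $\kappa(J,O)=w(J,O)$, the number of connected vertex sets of the coupling graph that meet $O$.

*Proof.* The upper bounds are Theorems 4.1 and 4.2(a), the case $m=1$ being unfrustrated. The lower bound is trivial if $w(J,O)=1$. Otherwise, apply Theorem 5.3 with $k=w(J,O)-1$ and $L=2$. Proposition 3.2 identifies the clusters. ∎

For unfrustrated couplings, the constraints (1) therefore cost no more spins in the worst case than any other way of removing local minima. When all $m$ spins are outputs, the exact costs include:

| Coupling graph (unfrustrated) | Total spins needed |
|---|---|
| Path | $m(m+1)/2$ |
| Cycle | $m(m-1)+1$ |
| Star | $2^{m-1}+m-1$ |
| Complete graph | $2^m-1$ |

**Corollary 6.2.**

1. Every feasible circuit with $m$ outputs has a trap-free encoding with at most $m2^{m-1}-m$ auxiliary spins. For $m\ge2$, some feasible circuit with $m$ outputs and $O(m^44^m)$ inputs needs $2^m-m-1$.
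2. For each $l\ge1$, some circuit with one output can be encoded with $l$ auxiliary spins, but needs $2^l-1$ of them in any trap-free encoding.
3. Fix unfrustrated $J$ and outputs $O$ with $w=w(J,O)\ge2$. Every circuit with these couplings and outputs has an encoding of size $w$ that zero temperature Glauber dynamics solves in at most $w^2$ expected updates. For arbitrarily large $n$, there is such a circuit with $n$ inputs for which, at size $w-1$, any annealing run that succeeds with probability $2/3$ on every input has length $2^{\Omega(n/\log n)}$. The implied constant depends on $m$.

*Proof.* For part 1, use Theorem 6.1, and take a fully connected ferromagnet with $k=2^m-2$ and $L=2$ in (7). For part 2, take a star with $l$ leaves and the output at its center, so that $w=2^l$. In part 3, the first claim follows from the proof of Theorem 4.1 and Lemma 2.3. For the second, Theorem 5.3 forces $T\ge L/3$ on $f_{w-1,L}$, and (7) gives $\log L=\Omega(n/\log n)$ as $L\to\infty$. ∎

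**Remark 6.3 (Many inputs are necessary).** For unfrustrated $J$, we always have $\kappa(f)\le\operatorname{poly}(n,m)$. Indeed, the ground state constraints with margin $1$, together with the sign conditions on $J$, form a feasible linear system with bounded integer coefficients in $O(m(n+m))$ unknowns. By Cramer's rule it has a solution with polynomially many bits. The ground state is then found by a minimum cut [8], so $f$ has a Boolean circuit of polynomial size, and Lemma 2.3 applies. An exponential cost for ferromagnets thus requires exponentially many inputs.

**Remark 6.4 (Larger moves).** Suppose $w=w(J,O)\ge2$, and the hardware can flip any $r$ or fewer spins at once. In a system of size $k$, the energy change of each such move is one of at most $(2k)^r$ affine functions of the input, minus one of at most $2^k$ constants. If $(2k)^r<w$, Lemma 5.2 for $f_{w-1,2}$ gives two inputs with different outputs and the same improving moves at every state. Removing all traps for these moves therefore still takes at least $\frac12w^{1/r}$ spins.

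Two questions remain open. We do not know whether frustration can make $\kappa(J,O)$ exceed $w(J,O)$. We also do not know how the cost changes when the dynamic range of the new Hamiltonian is limited, since Lemma 2.3 uses weights of widely different sizes.
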